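\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tsum}{\mathrm{sum}}
\newcommand{\tref}{\mathrm{ref}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An exponential depth hierarchy for iterative classification\\ of binary data with many classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-bit measurements are cheap to acquire and store, and one can classify with them by counting the labels on each side of random hyperplanes. Molitor and Needell proposed feeding the resulting class scores back into the same classifier, in analogy with the layers of a deep network. We prove that, at every depth, one more application can be worth an exponential amount of other resources. For each fixed $K\ge2$ we construct a problem on the $n$-dimensional Boolean cube with $O(n)$ classes, in which nearly every label is a parity and the other labels are rare hints. With a single level and polynomially many hyperplanes and training points, the unmodified method performs at chance for $K-1$ applications and has error at most $2/n$ after $K$. On large training sets, neither more hyperplanes nor as many as $n/(8K)$ levels can replace the last application. Moreover, every method that fits $K-1$ layers one at a time from approximate averages needs exponentially many averages or exponential precision. When the number of classes is bounded, on the other hand, two rounds of counting match any number of applications at polynomial cost.
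\end{abstract}

\section{Introduction}

We study what repetition can do for a classifier that sees only the signs of random linear measurements. The method of Needell, Saab and Woolf \cite{NSW}, called SCB, scores each class by counting the training points that share sign patterns with a test point. Molitor and Needell \cite{MN} introduced an iterative version, ISCB, in which the scores from one application are the data for the next. They observed gains in accuracy, most of them at the second application, and analyzed point masses, symmetric data and pairs of wedges in the plane. Their broader aim was a model of deep learning simple enough to analyze. This leaves a basic question: does the number of applications behave like depth, or do later applications only adjust what the first few have found?

There is reason for doubt. ISCB optimizes nothing, its hyperplanes are never trained, and after the first application it has no access to the input. With a single level, each application merely averages label statistics over random halfspaces.

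For neural networks, many benefits of depth concern approximation \cite{ES,Tel}. Safran \cite{Saf} recently separated all adjacent depths of ReLU networks exponentially, using data at exponential distance from the origin and without a learning algorithm. Separations achieved by training are known between depths two and three \cite{SL}, and, under regularity and norm assumptions, between constant and logarithmic depth \cite{RWL}. Daniely \cite{Dan} showed that residual networks trained layer by layer learn deep hierarchies of labels when each example comes with all of its labels. The closest architectures to ISCB are deep forests \cite{ZF}, which pass on class scores together with the original input. For these there are risk bounds for two layers \cite{ABS} and results on expressiveness \cite{LWZY}.

\subsection{Contribution}

For large $n$ and every $2\le K\le n^{1/6}$, we construct a classification problem with data uniform on $\{-1,1\}^n$ and at most $2Kn$ classes, for which the following hold.
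\begin{itemize}
\item ISCB with one level and $K$ applications has error at most $2/n$, using $n^{O(K^4)}$ hyperplanes and training points (Theorem~\ref{thm:upper}). The algorithm is that of \cite{MN}, including its balancing term and its reuse of one training set.
\item With fewer applications, ISCB predicts one fixed class almost everywhere. This holds for any number of hyperplanes and any $L\le n/(8K)$ levels, once there are $2^Ln^{O(K^4)}$ training points (Theorem~\ref{thm:lower}).
\item Every learner that uses $K-1$ rounds of statistical queries needs $2^{\Omega(n/K)}$ queries or tolerance $2^{-\Omega(n/K)}$ to beat chance by a constant (Theorem~\ref{thm:sq}).
\end{itemize}
Thus $K$ applications of a fixed counting rule can outperform $K-1$ layers of any architecture, if each of those layers is fitted from one batch of approximate averages. To our knowledge, Theorem~\ref{thm:upper} is the first guarantee for ISCB in high dimension. We also show that for $G$ classes and $m$ hyperplanes, two rounds of counting match any number of applications at a cost of $m^{O(G)}$ (Proposition~\ref{prop:few}). A hierarchy of this strength therefore requires many classes.

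The problem is built for the purpose of the separation, and its exponents are far from practical. The lower bounds restrict how a model is trained. Unlike those of \cite{Saf,RWL}, they do not restrict what it can represent.

Several ingredients are borrowed. Hiding one secret behind another is the idea of the masked parity problem \cite{KLNRS}, which separates adaptive from nonadaptive statistical queries; a hierarchy of rounds for local privacy appears in \cite{JMR}. Intermediate labels and chains of parities are used to guide learning in \cite{Abbe,WLS,Dan}. Theorem~\ref{thm:sq} applies the Fourier argument of \cite{Kea,BFJ} one round at a time. The main new work is the proof that ISCB follows such a chain at the fastest possible rate of one link per application.

\subsection{Organization}

Section~\ref{sec:alg} recalls the two algorithms, and Section~\ref{sec:data} describes the data. Section~\ref{sec:theory} follows the scores through the applications and derives the upper and lower bounds for ISCB. Section~\ref{sec:other} compares ISCB with other layerwise methods. The longer calculations are in the appendices.

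\section{Classification using binary data}\label{sec:alg}

The training set consists of $p$ independent pairs $(x,b)$, where $x\in\RR^n$ and $b$ is one of $G$ classes. The classifier receives only $\sign(Ax)$ and $b$, where $A\in\RR^{m\times n}$ has independent standard Gaussian entries and $\sign(0)=1$. A row $\omega$ \emph{separates} $v$ and $v'$ if $\sign\langle\omega,v\rangle\ne\sign\langle\omega,v'\rangle$. It \emph{cuts} a set if it separates two of its points. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Simple classification for binary data (SCB)}

For each level $\ell=1,\dots,L$, SCB selects $m$ tuples of $\ell$ rows, with indices chosen independently of the data and the matrix. At level one, as in \cite{NSW}, each row is used once. For a vector $P$ of class frequencies, the membership function is
\begin{equation}\label{eq:R}
R(P)_g=\frac1G\,P_g\sum_{g'}|P_g-P_{g'}|.
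\end{equation}
Given a point $x$ and a tuple, let $\hat P$ contain the class frequencies among the training points that have the same sign pattern as $x$ on that tuple, with $\hat P=0$ if there are none. The score vector of $x$ is the average of $R(\hat P)$ over the $Lm$ tuples. This is the vector $\tilde r$ of \cite{MN} divided by $G$, a scaling that changes no sign and no prediction. If each of $P,P'$ is a probability vector or zero, the triangle inequality gives
\begin{equation}\label{eq:lip}
0\le R(P)_g\le P_g,\qquad \|R(P)-R(P')\|_1\le3\|P-P'\|_1 .
\end{equation}

\subsection{Iterative classification for binary data (ISCB)}

Put $\hat z_0(x)=x/\sqrt n$. Application $k$ runs SCB on the pairs $(\hat z_{k-1}(x),b)$, with a new matrix and new tuples, and returns scores $\hat z_k(x)\in\RR^G$. Every application uses the same training set. Following \cite{MN}, the rows after the first application are independent standard Gaussian vectors conditioned to have entries of both signs. The prediction after $k$ applications is
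\[
\hat b_k(x)=\argmax_g\ \hat z_k(x)_g .
\]

\section{Parity data with hints}\label{sec:data}

Throughout, $n$ exceeds a sufficiently large absolute constant and $2\le K\le n^{1/6}$. Set
\[
d=2\Big\lfloor\frac n{4K}\Big\rfloor,\qquad \varepsilon=n^{-4K^2},\qquad \beta=\varepsilon^{4K^2}=n^{-16K^4},\qquad w_k=\varepsilon^{4(K-k)} .
\]
The integer $d$ is even and lies between $n/(4K)$ and $n/(2K)$.

Choose disjoint sets $S_1,\dots,S_{K-1}\subset\{1,\dots,n\}$ of size $d$, and let $F_k$ be the complement of $S_1\cup\dots\cup S_k$. Choose indices $i_k\in S_k$ for $k<K$, an index $i_K\in F_{K-1}$, and a sign $\sigma$. We call these choices the \emph{secret}. Write
\[
u_k=\sum_{i\in S_k}x_i,\qquad \chi_k=\prod_{i\in S_k}x_i,\qquad \phi_k=\chi_1\cdots\chi_k,\qquad Y=\sigma\phi_{K-1}x_{i_K},
\]
with $\chi_0=\phi_0=\phi_{-1}=1$.

The point $x$ has the uniform distribution $\mu$ on $\{-1,1\}^n$. A class is a pair $(j,s)$ of a \emph{type} $j$ and a sign $s$, and
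\[
\Pm\big(b=(j,s)\mid x\big)=w(j)\,\frac{1+sf_j(x)}2,
\]
with $w(j)$ and $f_j$ given in Table~\ref{tab:types}. Call this distribution $\cD$. The two classes $(\star,\pm)$ are the \emph{main classes}, and the others are \emph{hints}. The hints have total weight $\eta=(n\varepsilon+2)\sum_{k=1}^{K-1}w_k\le3\varepsilon^4$, and the label is $(\star,Y(x))$ with probability at least $1-\eta-\beta$. The number of classes is $G=2(K-1)(n+2)+2$, so $2n\le G\le 2Kn\le2n^{7/6}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Type $j$ & Stage & Weight $w(j)$ & Function $f_j(x)$\\ \hline
$(k,i)$, $1\le i\le n$ & $k$ & $\varepsilon w_k$ & $\phi_{k-1}x_i$ if $i\in F_k$, and $0$ otherwise\\
$(k,\tsum)$ & $k$ & $w_k$ & $\phi_{k-1}u_k/d$\\
$(k,\tref)$ & $k$ & $w_k$ & $\phi_{k-1}x_{i_k}$\\ \hline
$\star$ & $K$ & $1-\eta$ & $\beta+(1-\beta)Y$\\ \hline
\end{tabular}
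\caption{The types of labels. In the first three rows, $1\le k\le K-1$. The bias $\beta$ serves only to break ties before the last application.}
\label{tab:types}
\end{table}

The picture behind the construction is as follows. After application $k$, the scores form tight clusters. The hints $(k,\tsum)$ and $(k,\tref)$ keep clusters with different values of $\chi_k$ far apart relative to their size. The much rarer hints $(k,i)$ make each cluster a small copy of the cube of unused coordinates, which compensates for the lack of access to the input. A hyperplane that cuts no cluster detects nothing at stage $k+1$. A hyperplane that cuts one cluster seldom cuts another with the opposite value of $\chi_k$. It therefore sees the functions of stage $k+1$ only where $\chi_k$ is constant, and there they are linear.

\section{Theoretical analysis}\label{sec:theory}

In this section the secret is fixed and arbitrary. We first replace ISCB by a symmetric reference process, then describe the scores of that process, and finally return to the predictions of ISCB.

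\subsection{Reference scores and symmetry}\label{sec:ref}

Let $\cD_k$ be obtained from $\cD$ by replacing $f_j$ with its mean for every type of stage greater than $k$. In particular $\cD_K=\cD$. Let $P^{(k)}(C)$ be the vector of class probabilities under $\cD_k$ given $x\in C$.

Put $z_0(x)=x/\sqrt n$. Applied to $z_{k-1}$, a tuple of rows divides the cube into cells according to sign patterns. Let $C(x)$ be the cell containing $x$, and define $z_k(x)$ by averaging $R(P^{(k)}(C(x)))$ in one of two ways.
\begin{itemize}
\item The \emph{finite reference scores} average over the $Lm$ tuples used by ISCB in application $k$.
\item The \emph{mean reference scores}, used when $L=1$, take the expectation over one random row.
\end{itemize}
Neither version depends on the training set.

For $1\le k<K$, the main classes have probabilities $P_\pm=(1-\eta)(1\pm\beta)/2$ in every cell. Hence, in both versions and for every $x$,
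\[
z_k(x)_{(\star,\pm)}=\frac{P_\pm}G\big((1-\eta)\beta+(G-2)P_\pm-\eta\big).
\]
It follows that
\begin{equation}\label{eq:gap}
z_k(x)_{(\star,-)}\ge\tfrac15,\qquad z_k(x)_{(\star,+)}-z_k(x)_{(\star,-)}\ge\tfrac\beta2\qquad(1\le k<K).
\end{equation}
By \eqref{eq:lip}, every hint coordinate of $z_1,\dots,z_K$ is at most $\varepsilon^4$. By \eqref{eq:lip} and \eqref{eq:gap}, $1/4\le\|z_k(x)\|\le1$ for $0\le k<K$. We use the following standard estimates for such vectors.

\begin{lemma}\label{lem:planes}
Let $\omega$ be a row of one of the matrices, let $\theta=\omega/\|\omega\|$, and let $1/4\le\|v\|\le1$.
\begin{enumerate}
\item[(a)] For every $v'$, the row separates $v$ and $v'$ with probability at most $8\|v-v'\|$.
\item[(b)] If $\|v'\|=\|v\|$, and both vectors are nonnegative in the case of a conditioned row, this probability is at least $\|v-v'\|/\pi$.
\item[(c)] A set of diameter at most $s$ containing $v$ is cut only if $|\langle\theta,v\rangle|\le s$, which has probability at most $8\sqrt G\,s$.
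\item[(d)] If $\|v'\|\ge1/4$, then $\Pm(|\langle\theta,v\rangle|\le s,\ |\langle\theta,v'\rangle|\le s')\le6Gss'/\dist(v,\RR v')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning at most doubles a probability. It does not decrease the probability of separating nonzero nonnegative vectors. A Gaussian row separates two vectors with probability equal to their angle divided by $\pi$. This is at most $\|v-v'\|/\|v\|$, and in case (b) it is at least $\|v-v'\|/\pi$. The one- and two-dimensional marginals of a uniform unit vector in $\RR^n$ or $\RR^G$ have densities at most $\sqrt{G/(2\pi)}$ and $G/(2\pi)$. The event in (c) corresponds to an interval of length $2s/\|v\|$, and the event in (d) to a parallelogram of area $4ss'/(\|v'\|\dist(v,\RR v'))$.
\end{proof}

For $0\le k<K$, let $\Gamma_k$ be the group generated by the permutations of each $S_l\setminus\{i_l\}$ with $l\le k$, and by the permutations and sign changes of the coordinates in $F_k$. This group also permutes the classes. A permutation moves the index $i$ in the types $(l,i)$, and a sign change of $x_i$ exchanges the two classes of each type $(l,i)$. The distributions $\cD_1,\dots,\cD_k$ are invariant under this joint action, and $R$ commutes with permutations of the classes.

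Applying $\gamma\in\Gamma_k$ to all rows of all matrices preserves their distribution. By induction on $l$, it replaces $z_l$ with $\gamma z_l\gamma^{-1}$ for $l\le k$. We obtain two facts.
\begin{enumerate}
\item[(S1)] In both versions, the partition of the cube made by a tuple in application $k+1$ has a $\Gamma_k$-invariant distribution.
\item[(S2)] The mean reference scores satisfy $z_k(\gamma x)=\gamma z_k(x)$ for $\gamma\in\Gamma_k$.
\end{enumerate}

We call the orbits of $\Gamma_k$ on the cube the \emph{$k$-clusters}. They are the level sets of $(u_l,x_{i_l})_{l\le k}$, so there are at most $(2d)^k\le n^k$ of them. Call $x$ \emph{typical} if, for every $l<K$, the value of $(u_l,x_{i_l})$ at $x$ has probability at least $n^{-2}$. The points that are not typical have total measure at most $2dK/n^2\le1/n$. Since the sets $S_l$ are disjoint, a $k$-cluster containing a typical point has measure at least $n^{-2k}$.

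\subsection{Reusing the training data}\label{sec:reuse}

As noted in \cite{MN}, overfitting in one application is passed on to the next. The next lemma shows that the distance to the reference scores grows by a factor of only $O(L)$ each time. Fix $N$, and let $\cE_k$ be the event that every tuple in the first $k$ applications shows at most $N$ sign patterns on the training set. This event always holds when $N=2^L$.

\begin{lemma}\label{lem:compare}
For $1\le k\le K$ and an independent test point $x$, the finite reference scores satisfy
\[
\E\big[\one_{\cE_k}\|\hat z_k(x)-z_k(x)\|\big]\le(240L)^k\sqrt{NG}\,\big(p^{-1/2}+2^{-d/2}\big).
\]
When $L=1$, the mean reference scores satisfy the same bound with $m^{-1/2}$ added in the last factor.
\end{lemma}

The proof is in Appendix~\ref{app:compare}. The term $2^{-d/2}$ accounts for the stages that were removed in $\cD_k$.

\subsection{The shape of the clusters}\label{sec:shape}

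Here and in Section~\ref{sec:last}, $z_k$ denotes the mean reference scores. For a hint type $j$, let $e_j\in\RR^G$ be the unit vector with entries $\pm1/\sqrt2$ at the classes $(j,\pm)$. Let $e_{(0,i)}$ be the standard basis of $\RR^n$. Put $h_0(x)=x$ and, for $1\le k<K$,
\[
h_k(x)=\phi_{k-1}\Big(\sum_{i\in F_k}x_i\,e_{(k,i)}+\frac{u_k}{\varepsilon d}\,e_{(k,\tsum)}+\frac{x_{i_k}}\varepsilon\,e_{(k,\tref)}\Big).
\]
The first sum describes the position within a cluster, and the other two terms describe the position of the cluster. Define the scales
\[
\lambda_k=\frac{\varepsilon w_k}{\sqrt2\,G},\qquad D_0=n^{-1/2},\qquad D_k=32\lambda_kD_{k-1},\qquad \rho_k=n^{-k(k+1)} .
\]
We say that $z_k$ has \emph{cluster form} if
\[
z_k(x)=y_k+a_k(x)h_k(x)+\xi_k(x),
\]
where $y_k$ is a fixed vector orthogonal to the $e_j$ of stage $k$, the real function $a_k$ is constant on $k$-clusters, and
\begin{equation}\label{eq:form}
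\begin{gathered}
\|\xi_k(x)\|\le\varepsilon D_k\ \text{ and }\ |a_k(x)|\le D_k\quad\text{for all }x,\\
\E_x\,a_k^-(x)\le n^{k+3}\varepsilon D_k,\qquad a_k(x)\ge\rho_kD_k\quad\text{for typical }x.
\end{gathered}
\end{equation}
Here $a^-=\max(-a,0)$. The input $z_0$ has cluster form, with $y_0=\xi_0=0$ and $a_0=D_0$.

For a row $\omega$ applied to $z_k$, let $C_\omega(x)$ be the set of points of the cube on the same side as $x$. Write $\bar f(C)$ for the mean of a function $f$ over a set $C$. The central estimate says that averaging over random halfspaces recovers the next parity, although its degree is $kd+1$.

\begin{lemma}\label{lem:key}
Let $0\le k<K$ and suppose that $z_k$ has cluster form. Let $f=\phi_kx_i$ with $i\in F_k$, and let $\kappa$ assign a weight in $[1/2,1]$ to each subset of the cube. For a $k$-cluster $U$, put
\[
\alpha(U)=\E_\omega\,\E_x\big[f(x)\,\kappa(C_\omega(x))\,\bar f(C_\omega(x))\ \big|\ x\in U\big],
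\]
and write $\alpha(x)=\alpha(U)$ for $x\in U$. Then
\[
|\alpha|\le32D_k,\qquad \E_x\,\alpha^-(x)\le68\,n^{k+3}\varepsilon D_k,\qquad \alpha(x)\ge32\rho_{k+1}D_k\ \text{ for typical }x.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. We now use it to pass from one application to the next.

\begin{lemma}\label{lem:form}
Each of $z_0,\dots,z_{K-1}$ has cluster form.
\end{lemma}

\begin{proof}
Suppose that $z_k$ has cluster form and $k+1<K$. Let $f=\phi_kx_i$ with $i\in F_k$. By (S1), the function $f(x)\,\E_\omega\bar f(C_\omega(x))$ is unchanged by sign changes in $F_k$ and by permutations of the sets $S_l\setminus\{i_l\}$, $l\le k$. It is therefore constant on $k$-clusters. Transposing two coordinates of $F_k$ shows that it does not depend on $i$. Thus, with $\alpha$ from Lemma~\ref{lem:key} and $\kappa=1$,
\begin{equation}\label{eq:eigen}
\E_\omega\,\bar f(C_\omega(x))=\alpha(x)f(x).
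\end{equation}
By linearity, \eqref{eq:eigen} holds for every $f_j$ of stage $k+1$.

Next we linearize $R$. Let $P^0$ be the vector of class probabilities on the whole cube. Then
\[
P^{(k+1)}(C)=P^0+\Delta,\qquad \Delta=\sum_{j\text{ of stage}\,\le k+1}\frac{w(j)}{\sqrt2}\,\bar f_j(C)\,e_j .
\]
The main coordinates of $R$ do not depend on $\Delta$, as we saw in Section~\ref{sec:ref}. For a hint $g$, write $G\,R(P)_g=P_g(1+\psi_g(P))$, where $\psi_g(P)=\sum_{g'}|P_g-P_{g'}|-1$. We have
\[
P_g\le\varepsilon^4,\qquad |\psi_g(P)|\le GP_g,\qquad |\psi_g(P^0+\Delta)-\psi_g(P^0)|\le G|\Delta_g|+\|\Delta\|_1 .
\]
Summing over $g$ gives
\[
\big\|R(P^0+\Delta)-R(P^0)-\Delta/G\big\|_1\le3\varepsilon^4\|\Delta\|_1\le3G\varepsilon^4w_{k+1}.
\]
The stages up to $k$ contribute at most $w_k=\varepsilon^4w_{k+1}$ to the norm of $\Delta/G$. By \eqref{eq:eigen}, stage $k+1$ contributes exactly $\lambda_{k+1}\alpha(x)h_{k+1}(x)$ to $\E_\omega\Delta/G$.

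Every hint function has mean zero, so $\Delta=0$ unless $\omega$ cuts the image of $z_k$. That image has diameter at most $4D_k/\varepsilon$. By Lemma~\ref{lem:planes}(c), it is cut with probability at most $nD_k/\varepsilon$. Taking $y_{k+1}=R(P^0)$ and $a_{k+1}=\lambda_{k+1}\alpha$, we conclude that
\[
\|\xi_{k+1}(x)\|\le(3G+1)\,n\,\varepsilon^3w_{k+1}D_k\le\varepsilon D_{k+1}.
\]
The vector $R(P^0)$ has equal entries at the two classes of each hint type, so it is orthogonal to the $e_j$. The remaining conditions in \eqref{eq:form} follow from the three bounds of Lemma~\ref{lem:key}.
\end{proof}

\subsection{Classification after $K$ applications}\label{sec:last}

In the last application the main coordinates vary from cell to cell. Let $P'(C)$ be the vector $P^{(K)}(C)$ with $\beta$ replaced by zero, so that $\|P'(C)-P^{(K)}(C)\|_1\le2\beta$. A calculation in Appendix~\ref{app:last} shows that
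\begin{equation}\label{eq:kappa}
R(P'(C))_{(\star,+)}-R(P'(C))_{(\star,-)}=\kappa(C)\,\bar Y(C)\qquad\text{with }\kappa(C)\in[1/2,1].
\end{equation}

Let $V(x)$ be the expectation of the left side for $C=C_\omega(x)$. When $\beta=0$, changing the sign of $x_{i_K}$ preserves the distribution, provided that we also exchange the two main classes. The other sign changes in $F_{K-1}$ and the permutations of the sets $S_l\setminus\{i_l\}$ preserve it as before. By (S1), the product $Y(x)V(x)$ is therefore constant on $(K-1)$-clusters. It equals the function $\alpha$ of Lemma~\ref{lem:key} for $k=K-1$, $i=i_K$ and the weights in \eqref{eq:kappa}.

Since $D_k/D_{k-1}\ge\varepsilon^{4K-2}$ and $\rho_KD_0\ge\varepsilon$, we have
\[
\rho_KD_{K-1}\ge\varepsilon^{(4K-2)(K-1)+1}\ge\beta .
\]
Lemmas~\ref{lem:key} and~\ref{lem:form}, together with \eqref{eq:lip}, now give for every typical $x$
\[
Y(x)\big(z_K(x)_{(\star,+)}-z_K(x)_{(\star,-)}\big)\ge32\rho_KD_{K-1}-6\beta\ge26\beta .
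\]
In each cell one main class has probability at least $(1-\eta)/2$, so the two main coordinates of $z_K(x)$ sum to at least $1/5$. The hint coordinates are at most $\varepsilon^4$. Hence $\hat b_K(x)=(\star,Y(x))$ whenever $x$ is typical and $\|\hat z_K(x)-z_K(x)\|<\beta$. By Markov's inequality and Lemma~\ref{lem:compare} with $L=1$ and $N=2$,
\[
\Pm(\hat b_K(x)\ne b)\le\eta+\beta+\frac1n+\frac{240^K\sqrt{2G}}\beta\big(p^{-1/2}+m^{-1/2}+2^{-d/2}\big).
\]
The condition $K\le n^{1/6}$ ensures that $2^{-d/2}\le n^{-20K^4}$. This proves our main result.

\begin{theorem}\label{thm:upper}
Let $n$ be sufficiently large, let $2\le K\le n^{1/6}$, and let the data be distributed as in Section~\ref{sec:data}, with any secret. If $m,p\ge n^{40K^4}$, then ISCB with a single level and $K$ applications satisfies
\[
\Pm\big(\hat b_K(x)\ne b\big)\le\frac2n .
\]
The probability is over the training set, the hyperplanes and an independent test pair $(x,b)$.
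\end{theorem}

\subsection{Classification after fewer applications}

Now let $k<K$, allow any $m$ and $L$, and use the finite reference scores. By \eqref{eq:gap}, ISCB predicts $(\star,+)$ whenever $\|\hat z_k(x)-z_k(x)\|<\beta/3$. This class has probability $(1-\eta)(1+\beta)/2<1/2$. Markov's inequality and Lemma~\ref{lem:compare}, with $3\cdot240^K\sqrt G/\beta\le n^{17K^4}$, give the following.

\begin{theorem}\label{thm:lower}
For the data of Theorem~\ref{thm:upper}, every $1\le k<K$, and all $m$, $L$, $p$ and $N$,
\[
\Pm\big(\cE_k\text{ holds and }\hat b_k(x)\ne(\star,+)\big)\le n^{17K^4}L^K\sqrt N\,\big(p^{-1/2}+2^{-n/(8K)}\big).
\]
In particular, taking $N=2^L$, if $L\le n/(8K)$ and $p\ge2^{L-1}n^{40K^4}$, then ISCB with $k$ applications has accuracy at most $1/2+1/n$, whatever the number of hyperplanes.
\end{theorem}

Both theorems apply to the same run when $L=1$. Its accuracy stays near $1/2$ for $K-1$ applications and then rises to nearly one, so a plateau of any fixed length need not mean that further applications are useless.

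The first bound also covers models with many levels but few observed patterns. Its right side is at most $1/n$ if $L,N\le M\le2^{n/(20K^2)}$ and $p\ge M^{2K+1}n^{40K^4}$. The theorem makes no claim when the training set is small relative to these quantities.

\section{Alternative layerwise methods}\label{sec:other}

One might hope to save an application by using another membership function, by learning the hyperplanes, or by keeping the original input. We show that none of these changes suffices, as long as each layer is fitted from one batch of approximate averages.

\subsection{Methods with fewer layers}

We use the statistical query model \cite{Kea}. In each \emph{round}, a learner chooses functions $\psi(x,b)$ with values in $[-1,1]$, based on its own randomness and on the answers from earlier rounds. For each function it receives an answer, which is \emph{valid} if it lies within a tolerance $\tau$ of $\E_\cD\psi$. After the last round it outputs an arbitrary classifier.

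ISCB with one level is such a learner, with $K$ rounds of $2Gm$ queries, one for each class and each side of each hyperplane. With $m=n^{40K^4}$, Theorem~\ref{thm:upper} remains true for arbitrary valid answers of tolerance $n^{-21K^4}$; see the end of Appendix~\ref{app:compare}.

Consider a learner with $K-1$ rounds and at most $q$ queries in total, and draw the secret uniformly. Suppose for the moment that round $k$ is answered with $\E_{\cD_k}\psi$. The distribution $\cD_k$ depends only on $(S_l,i_l)_{l\le k}$. The queries of round $k$ are therefore determined by $(S_l,i_l)_{l<k}$ and the learner's randomness, and we condition on these. With $\psi_j(x)=\frac12\big(\psi(x,(j,+))-\psi(x,(j,-))\big)$,
\begin{equation}\label{eq:sq}
\E_\cD\psi-\E_{\cD_k}\psi=\sum_{j\text{ of stage}\,>k}w(j)\,\E_x\big[(f_j-\E f_j)\psi_j\big].
\end{equation}

For $j=(l,i)$, the expectation on the right is zero or the Fourier coefficient of $x_i\psi_j$ at the set $S_1\cup\dots\cup S_{l-1}$. For the other types of stage $l$, its absolute value is at most that of the coefficient of $\psi_j$ at $S_1\cup\dots\cup S_{l-1}\cup\{i\}$, where $i=i_l$ or we average over $i\in S_l$. In each case the part of the set inside $F_{k-1}$ is uniform among the subsets of its size, and both this part and its complement in $F_{k-1}$ have at least $d$ elements. There are at least $\binom{2d}d\ge2^d$ such subsets.

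By Parseval's identity and Jensen's inequality, \eqref{eq:sq} has second moment at most $2^{-d}$. Hence all answers are valid except with probability $q2^{-d}/\tau^2$. These answers do not depend on $\sigma$, and after averaging over $\sigma$, no class has conditional probability above $1/2$ at any $x$. Replacing each invalid answer by the exact one, we obtain the following.

\begin{theorem}\label{thm:sq}
For every learner with $K-1$ rounds and at most $q$ queries of tolerance $\tau$, there are a secret for the data of Section~\ref{sec:data} and a valid way of answering such that the expected accuracy of the output is at most
\[
\frac12+\frac q{\tau^2}\,2^{-n/(4K)} .
\]
\end{theorem}

Thus, for fixed $K$, ISCB solves this problem with the smallest number of rounds possible for any learner with polynomial $q$ and $1/\tau$.

\subsection{Data with few classes}

The experiments in \cite{MN} use at most ten classes. With few classes, no comparable hierarchy is possible.

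For any data and any $K\ge2$, the prediction $\hat b_K(x)$ is a function of the full sign pattern $T(x)\in\{-1,1\}^m$ of $\hat z_1(x)$ in the second application. Homogeneous halfspaces in $\RR^G$ have VC dimension $G$, so by Sauer's lemma \cite{Sau} there are at most $(m+1)^G$ such patterns. Fix the run, let $Q$ be the joint distribution of $(T,b)$, and let $\hat Q$ be its empirical version on $p'$ new examples. The rule that predicts $\argmax_g\hat Q(T(x),g)$ has error within $\|\hat Q-Q\|_1$ of the best function of $T$. Since $\E\|\hat Q-Q\|\le1/\sqrt{p'}$, the Cauchy--Schwarz inequality gives the following.

\begin{proposition}\label{prop:few}
Consider any distribution with $G$ classes and any run of ISCB with $m$ hyperplanes per application and $K\ge2$ applications. Keep the first application, and then take a plurality vote of $p'$ new examples within each full sign pattern of the second. The expected error of this rule exceeds the error of the run by at most $\sqrt{G(m+1)^G/p'}$.
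\end{proposition}

The same rule can be fitted with a second round of $G(m+1)^G$ statistical queries. For fixed $K\ge3$, a gap between polynomial and $2^{\Omega(n)}$ cost as in Theorem~\ref{thm:sq} therefore requires $G=\Omega(n/\log n)$. Our construction uses $G=O(n)$.

\section{Conclusion}

We have shown that the applications of ISCB form a strict hierarchy on problems with many classes. For every fixed $K\ge2$ there is a problem that $K$ single-level applications learn with polynomial resources, while $K-1$ rounds of arbitrary statistical queries need exponential resources. The class scores serve both to separate clusters and to carry the input forward, and a random hyperplane that cuts a cluster measures a correlation local to it. It remains open whether the exponent $O(K^4)$ can be made independent of $K$, and whether Theorem~\ref{thm:lower} extends to models that store nearly as many sign patterns as there are training points.

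\appendix

\section{Detailed calculations for Section~\ref{sec:reuse}}\label{app:compare}

We prove Lemma~\ref{lem:compare}. Let $\hat\mu$ be the empirical measure of the training points, and put
\[
E_k=\E\Big[\one_{\cE_k}\int\|\hat z_k-z_k\|\,d(\mu+\hat\mu)\Big],\qquad E_0=0 .
\]
Fix a tuple of application $k$. Let $\hat T(x)$ and $T(x)$ be its sign patterns on $\hat z_{k-1}(x)$ and $z_{k-1}(x)$, and let $\delta=(\mu+\hat\mu)\{\hat T\ne T\}$. Its rows are independent of the training set and of the earlier applications. Since $\cE_k\subset\cE_{k-1}$, Lemma~\ref{lem:planes}(a) gives
\begin{equation}\label{eq:delta}
\E[\one_{\cE_k}\delta]\le8LE_{k-1}.
\end{equation}

We compare four joint distributions of pattern and class. Let $\hat Q$ and $\tilde Q$ be the empirical distributions of $(\hat T,b)$ and $(T,b)$. Let $Q^*$ and $Q$ be the distributions of $(T,b)$ under $\cD$ and $\cD_k$. The map $T$ is independent of the training set, so
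\begin{equation}\label{eq:sample}
\E\|\tilde Q-Q^*\|\le p^{-1/2}.
\end{equation}

For a type $j$ of stage $l>k$, the function $f_j-\E f_j$ is a combination of parities $x^H=\prod_{i\in H}x_i$ whose coefficients have absolute sum at most one. Each set has the form $H=S_1\cup\dots\cup S_{l-1}\cup\{i\}$ with $i\in F_{l-1}$. It contains at least $d$ elements of $F_{k-1}$ and omits at least $d$, so it has at least $2^d$ images under permutations of $F_{k-1}$. By (S1), the expectation of
\[
\sum_t\big(\E_x[x^H\one_{T=t}]\big)^2
\]
is the same for all of these images. By Parseval's identity, the sum of this quantity over all $H\subset\{1,\dots,n\}$ equals one. Each of the expectations is therefore at most $2^{-d}$. The entries of $Q^*-Q$ are $\pm\frac12w(j)\E_x[(f_j-\E f_j)\one_{T=t}]$ for these types and zero for the others. Jensen's inequality gives
\begin{equation}\label{eq:silent}
\E\|Q^*-Q\|\le2^{-d/2}.
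\end{equation}

On $\cE_k$, the distribution $\hat Q$ has at most $NG$ nonzero entries, and $\hat Q-Q$ can be positive only at those entries. Hence
\begin{equation}\label{eq:table}
\|\hat Q-Q\|_1=2\sum(\hat Q-Q)_+\le2\delta+2\sqrt{NG}\,\|\tilde Q-Q\|.
\end{equation}
For nonnegative vectors $v,v'$, with the convention $0/0=0$, the triangle inequality gives
\[
\|v\|_1\,\Big\|\frac v{\|v\|_1}-\frac{v'}{\|v'\|_1}\Big\|_1\le2\|v-v'\|_1 .
\]
Let $\hat P_t$ and $P_t$ be the normalized rows of $\hat Q$ and $Q$ for the pattern $t$. Apply the last inequality to these rows in both orders, once for $\hat\mu$ and once for $\mu$. Points with $\hat T\ne T$ contribute at most $2\delta$, so on $\cE_k$,
\[
\int\|\hat P_{\hat T(x)}-P_{T(x)}\|_1\,d(\mu+\hat\mu)\le2\delta+4\|\hat Q-Q\|_1\le10\delta+8\sqrt{NG}\,\|\tilde Q-Q\|.
\]
Now use \eqref{eq:lip}, average over the tuples, and insert \eqref{eq:delta}--\eqref{eq:silent}. For the finite reference scores this yields
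\[
E_k\le240LE_{k-1}+24\sqrt{NG}\,\big(p^{-1/2}+2^{-d/2}\big).
\]
For the mean reference scores, we must also replace an average of $m$ independent vectors of norm at most one by its expectation. This adds at most $2m^{-1/2}$. Solving the recursion proves the lemma.

Finally, suppose that $L=1$ and that the entries of $\hat Q$ are answers of tolerance $\tau$, with negative answers set to zero. Omit $\hat\mu$ throughout, and replace \eqref{eq:table} by
\[
\|\hat Q-Q\|_1\le2G\tau+2\delta+\sqrt{2G}\,\|Q^*-Q\|.
\]
The same recursion follows with $G\tau$ in place of $p^{-1/2}$. Thus Theorem~\ref{thm:upper} holds for $\tau=n^{-21K^4}$.

\section{Detailed calculations for Section~\ref{sec:shape}}\label{app:key}

We prove Lemma~\ref{lem:key}, omitting the subscript $k$ from $z,a,h,\xi,D$ and $\chi$. Let $x^i$ be $x$ with the sign of coordinate $i$ changed. The points $x$ and $x^i$ lie in the same cluster, and
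\begin{equation}\label{eq:flip}
h(x)-h(x^i)=2\phi_{k-1}x_i\,e_{(k,i)}.
\end{equation}
We say that a cluster is cut if its image under $z$ is cut. The image of the cluster of $x$ has diameter at most $2\sqrt n\,|a(x)|+2\varepsilon D$.

\paragraph{A formula for $\alpha$.}
Let $C_+$ and $C_-$ be the two sides of $\omega$ in the cube, with measures $\mu_+$ and $\mu_-$. Define
\[
J(x)=\phi_{k-1}x_i\,\sign\langle\omega,e_{(k,i)}\rangle\,\big(\one_{C_+}(x)-\one_{C_+}(x^i)\big)\in\{-1,0,1\}.
\]
Pairing $x$ with $x^i$ shows that, for every cluster $U$,
\[
\E_x[f\one_{C_\pm}\mid U]=\pm\tfrac12\sign\langle\omega,e_{(k,i)}\rangle\,\E_x[\chi J\mid U].
\]
Consequently
\begin{equation}\label{eq:alpha}
\alpha(U)=\E_\omega\Big[W\;\E_x[\chi J\mid U]\;\E_x[\chi J]\Big],\qquad W=\frac14\Big(\frac{\kappa(C_+)}{\mu_+}+\frac{\kappa(C_-)}{\mu_-}\Big).
\end{equation}
If one side is empty, then $J=0$ and we put $W=1$. Each separated pair has one point on each side, so $\E_x|J|\le2\min(\mu_+,\mu_-)\le4\mu_+\mu_-$. Therefore
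\begin{equation}\label{eq:W}
W\ge\tfrac12,\qquad W\,\E_x|J|\le1 .
\end{equation}
By \eqref{eq:flip} and Lemma~\ref{lem:planes}(a),
\begin{equation}\label{eq:pivot}
\Pm_\omega(J(x)\ne0)\le16\big(|a(x)|+\varepsilon D\big).
\end{equation}
Equations \eqref{eq:alpha}--\eqref{eq:pivot} give the first claim, $|\alpha|\le32D$.

Negative contributions to \eqref{eq:alpha} have two sources: negative values of $J$, and hyperplanes that cut clusters of both parities. We bound each in turn.

\paragraph{Negative values of $J$.}
Suppose that $a(x)\ge0$. If $J$ were computed from $z-\xi$ in place of $z$, it would be nonnegative at $x$, by \eqref{eq:flip}. So $J(x)=-1$ requires $\omega$ to separate $z$ from $z-\xi$ at $x$ or at $x^i$, which has probability at most $16\varepsilon D$. If $a(x)<0$, we use \eqref{eq:pivot}. In both cases,
\begin{equation}\label{eq:neg}
\Pm_\omega(J(x)=-1)\le16\big(a^-(x)+\varepsilon D\big).
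\end{equation}

\paragraph{Clusters of opposite parity.}
We claim that, for every $x$,
\begin{equation}\label{eq:opp}
\Pm_\omega\big(J(x)\ne0\text{ and some cluster with }\chi=-\chi(x)\text{ is cut}\big)\le n^{k+3}\varepsilon D .
\end{equation}
There is no such cluster when $k=0$, and \eqref{eq:pivot} suffices when $|a(x)|\le\varepsilon D$. Assume that $k\ge1$ and $|a(x)|>\varepsilon D$, and fix $x'$ with $\chi(x')\ne\chi(x)$.

Put $t=u_kx_{i_k}/d\in[-1,1]$. Exactly $d(1-t)/2$ coordinates in $S_k$ differ from $x_{i_k}$. Since $d$ is even, $\chi=(-1)^{d(1-t)/2}$, and so $|t(x)-t(x')|\ge2/d$. The vector $\nu=e_{(k,\tsum)}-t(x')\,e_{(k,\tref)}$ has norm at most $\sqrt2$ and satisfies
\[
\langle\nu,y_k\rangle=0,\qquad\langle\nu,h(x')\rangle=0,\qquad|\langle\nu,h(x)\rangle|\ge\frac2{\varepsilon d}.
\]
The projection of $z(x)$ on the line $\RR z(x')$ is $cz(x')$ with $|c|\le4$. Taking the inner product of $z(x)-cz(x')$ with $\nu$ gives
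\[
\dist\big(z(x),\RR z(x')\big)\ge\frac{\sqrt2\,|a(x)|}{\varepsilon d}-5\varepsilon D\ge\frac{|a(x)|}{\varepsilon n}.
\]
If $J(x)\ne0$ and the cluster of $x'$ is cut, then $|\langle\theta,z(x)\rangle|\le4|a(x)|$ and $|\langle\theta,z(x')\rangle|\le3\sqrt n\,D$. By Lemma~\ref{lem:planes}(d), this has probability at most $72\,G\,n^{3/2}\varepsilon D\le n^3\varepsilon D$. Summing over at most $n^k$ clusters proves \eqref{eq:opp}.

\paragraph{The total negative contribution.}
Let $x'$ be an independent uniform point, and put
\[
B(x)=\E_\omega\E_{x'}\big[W\,\one\{\chi(x)\chi(x')J(x)J(x')=-1\}\big],\qquad I_U=\E_x\big[|J|\ \big|\ U\big].
\]
The event in the definition of $B$ requires $J(x)$ and $J(x')$ to be nonzero. It also requires $J(x)=-1$, or $J(x')=-1$, or $\chi(x)\ne\chi(x')$. In the second case we apply \eqref{eq:W} to the average over $x$, and in the other two cases to the average over $x'$. By \eqref{eq:neg}, \eqref{eq:opp} and \eqref{eq:form},
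\[
\E_xB\le32\big(\E_xa^-+\varepsilon D\big)+n^{k+3}\varepsilon D\le34\,n^{k+3}\varepsilon D .
\]
Since $\E_x|J|\ge\mu(U)I_U$, formula \eqref{eq:alpha} becomes
\begin{equation}\label{eq:lower}
\alpha(U)=\E_\omega\big[W\,I_U\,\E_x|J|\big]-2\,\E_x[B\mid U]\ \ge\ \tfrac12\mu(U)\,\E_\omega I_U^2-2\,\E_x[B\mid U].
\end{equation}
In particular $\E_x\alpha^-\le2\,\E_xB$, which is the second claim.

\paragraph{Clusters containing a typical point.}
On such a cluster $U$, we have $\mu(U)\ge n^{-2k}$ and $a\ge\rho_kD\ge5\varepsilon D$. By (S2), the vectors $z(x)$ and $z(x^i)$ have equal norms. Lemma~\ref{lem:planes}(b) gives
\[
\E_\omega I_U\ge\frac{2a-2\varepsilon D}\pi\ge\frac a2 .
\]
The variable $I_U$ vanishes unless $U$ is cut. The image of $U$ has diameter at most $3\sqrt n\,a$, so by Lemma~\ref{lem:planes}(c) it is cut with probability at most $24\sqrt{nG}\,a$. The Cauchy--Schwarz inequality now gives $\E_\omega I_U^2\ge a/(96\sqrt{nG})$. The first term on the right of \eqref{eq:lower} is therefore at least
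\[
\frac{n^{-2k}\rho_kD}{192\sqrt{nG}}\ge64\,n^{-2k-2}\rho_kD=64\rho_{k+1}D .
\]
The subtracted term is at most
\[
2n^{2k}\,\E_xB\le68\,n^{3K-4K^2}D\le32\,n^{-K(K+1)}D\le32\rho_{k+1}D,
\]
because $3K^2-4K\ge4$. This proves the third claim.

\section{Detailed calculations for Section~\ref{sec:last}}\label{app:last}

We verify \eqref{eq:kappa}. Write $M=\bar Y(C)$ and $P=P'(C)$, so that the main classes have probabilities $P_\pm=(1-\eta)(1\pm M)/2$. If $M=0$, take $\kappa(C)=1$. Otherwise we may assume by symmetry that $M>0$. By \eqref{eq:R}, the left side of \eqref{eq:kappa} equals
\[
\frac1G\Big((1-\eta)^2M^2+\sum_{\text{hints }g}\big[P_+|P_+-P_g|-P_-|P_--P_g|\big]\Big).
\]
If $P_-\ge P_g$, the bracket equals $(1-\eta)(1-\eta-P_g)M$. If $P_-<P_g$, then $P_-<\eta$, so $M\ge1-3\eta$ and the bracket lies in $[1-5\eta,1]$. In both cases the bracket divided by $M$ lies in $[1-5\eta,1+5\eta]$. There are $G-2$ hints and $5\eta G\le1$, so
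\[
\frac12\le\frac{(G-2)(1-5\eta)}G\le\kappa(C)\le\frac{1+(G-2)(1+5\eta)}G\le1 .
\]

\begin{thebibliography}{99}

\bibitem{Abbe} E.~Abbe, E.~Boix-Adser\`a, M.~Brennan, G.~Bresler, and D.~Nagaraj. The staircase property: How hierarchical structure can guide deep learning. In \emph{NeurIPS}, 2021.

\bibitem{ABS} L.~Arnould, C.~Boyer, and E.~Scornet. Analyzing the tree-layer structure of deep forests. In \emph{ICML}, 2021. arXiv:2010.15690.

\bibitem{BFJ} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem{Dan} A.~Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. In \emph{SODA}, 2020. arXiv:1907.00813.

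\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011. arXiv:0803.0924.

\bibitem{Kea} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6), 1998.

\bibitem{LWZY} S.-H. Lyu, J.-H. Wu, Q.-C. Zheng, and B.~Ye. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108, 2024.

\bibitem{MN} D.~Molitor and D.~Needell. An iterative method for classification of binary data. arXiv:1809.03041, 2018.

\bibitem{NSW} D.~Needell, R.~Saab, and T.~Woolf. Simple classification using binary data. \emph{J. Mach. Learn. Res.}, 19, 2018. arXiv:1707.01945.

\bibitem{RWL} Y.~Ren, Z.~Wang, and J.~D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

\bibitem{Saf} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

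\bibitem{SL} I.~Safran and J.~D. Lee. Optimization-based separations for neural networks. In \emph{COLT}, 2022.

\bibitem{Sau} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 13, 1972.

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{WLS} N.~Wies, Y.~Levine, and A.~Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. In \emph{ICLR}, 2023.

\bibitem{ZF} Z.-H. Zhou and J.~Feng. Deep forest. arXiv:1702.08835, 2017.

\end{thebibliography}

\end{document}
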